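# Co-evolution under state constraints: Certificates and worst-case rates for linear systems steered by noncooperative agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Providers that compete to steer a network of users must often keep it within capacity limits. We study a Schur stable linear system whose input is the variational equilibrium of a strongly monotone game, with the next state confined to a convex set under a Slater condition. We first show that the small-gain certificate of Fabiani and Simonetto can hold while this loop oscillates forever. We then prove exponential convergence to a unique co-evolutionary equilibrium under a weaker matrix inequality and a geometric condition: the constraint normals are left eigenvectors of the state matrix, with eigenvalues in an interval $[-b,a]\ni 0$ such that $a+2b<1$. For fully actuated systems, and for polyhedral constraints with regular facets, these conditions are also necessary for a common exponential rate over all games and all numbers of copies of the system. Under the same assumptions we compute the worst-case rate for polyhedral constraints. Finally, we draw consequences for light-touch regulation.

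## I. Introduction

Firms in a digital marketplace react to the state of their customers, and the customers react to the firms. Fabiani and Simonetto [1] describe this loop as a linear time-invariant (LTI) system driven by the solution of a generalized Nash equilibrium problem (GNEP). Their main theorem [1, Th. III.3] states that a small-gain matrix inequality guarantees constraint satisfaction and exponential convergence to a *co-evolutionary equilibrium*. We ask how far that inequality can be weakened, and which state constraints such a theorem can accommodate.

### A. Motivating example: advertising with limited supply

Suppose that a firm advertises to two groups of customers who imitate each other, and that supply to the first group is capped. When demand in the second group is high, imitation nearly fills the cap. The firm must then cut its advertising, and demand in the second group falls. This frees capacity, advertising resumes, and the pattern may repeat indefinitely.

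The feedback here passes through the feasible set of the firm, so a bound on the sensitivity of its cost does not detect it. Example III.1 makes this precise and disproves [1, Th. III.3] as stated. The proof in [1] does apply when the feasible set is independent of the state.

### B. Related work and summary of contribution

The closest result after [1] is due to Hall et al. [2]. They use cocoercivity of the equilibrium map to obtain a linear matrix inequality (LMI) for receding-horizon games with input constraints, but without state constraints. Other works secure stability by changing the game or its outcome, through a stability filter [3], an added Lyapunov constraint [4], or terminal ingredients [5], [6]. We leave the game unchanged. That enforcing state constraints can create spurious equilibria and cycles is known for continuous-time safety filters [7], [8].

Our LMI is a circle criterion. It is in essence the certificate of [2] with a matrix monotonicity modulus, and we do not claim it as a new idea. Combining monotonicity inequalities from different times is the principle behind Zames–Falb multipliers [9], [10], applied to games in [11]. Our lower bounds draw on the use of copies and shifts in [12], on the worst-case trajectories of [13], and on the complex perturbations of [14]. What we add is the analysis of a state-dependent feasible set.

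Under the standing assumptions of §II, the contributions are the following:

- We prove exponential convergence, for potential and non-potential games alike, when the LMI holds and the constraint normals are left eigenvectors with eigenvalues in $[-b,a]\ni0$, $a+2b<1$ (Theorem III.5). Without state constraints, this strictly extends [1, Th. III.3].
- For fully actuated systems, or polyhedra with regular facets, we prove that these conditions are necessary in the worst case over games and copies of the system. For polyhedra we also obtain the exact worst-case rate (Theorem IV.1).
- For arbitrary convex constraints, we prove contraction under the LMI if the equilibrium strategy of the loop without state constraints stays feasible (Proposition III.6).
- We show that the LMI holds for all controller gains when the agents share a tracking weight in which the system is contractive, and their private costs are strongly monotone (Corollary V.1).

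All proofs are collected in the Appendix.

### Notation

We write $r(A)$ for the spectral radius of $A$, $\|v\|_X^2=v^\top Xv$, and $N_{\mathcal X}(x)$ for the normal cone of $\mathcal X$ at $x$. The variational inequality $\mathrm{VI}(\Omega,F)$ asks for $y\in\Omega$ with $\langle F(y),y'-y\rangle\ge0$ for all $y'\in\Omega$. We set $0^0=1$.

A *tangent normal* of a closed convex set is a nonzero vector $c$ such that the normal cone at some boundary point is the ray spanned by $c$. For a full-dimensional polyhedron, these are the facet normals. A closed convex set with nonempty interior is the intersection of the corresponding supporting half-spaces [15, Th. 18.8].

## II. Problem description and preliminaries

### A. Mathematical formulation

We use the model of [1, §III]. Agent $i\in\{1,\dots,N\}$ chooses $y_i\in\mathbb R^{p_i}$, and $y=\mathrm{col}(y_i)\in\mathbb R^p$. Given $B\in\mathbb R^{n\times m}$ and gains $K=[K_1\cdots K_N]$, set $\bar B=BK$. The dynamics and the costs are

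$$x^+=Ax+\bar By,\qquad J_i(y,x)=\tfrac12\|Ax+\bar By-\bar x_i\|_{Q_i}^2+f_i(y),\tag{1}$$

with $Q_i\succ0$. The local and the state-independent shared constraints are collected in $\mathcal Y$. As in [1, Rem. III.2], the state constraint $\mathcal X$ is imposed on the next state, so the feasible set is

$$\Omega(x)=\{y\in\mathcal Y\mid Ax+\bar By\in\mathcal X\}.\tag{2}$$

The pseudo-gradient $F=\mathrm{col}(\nabla_{y_i}J_i)$ splits as

$$F(y,x)=G(y)+Hx,\qquad H=\mathrm{col}(K_i^\top B^\top Q_i)\,A .$$

Let $\mathsf{GNE}(x)$ be the solution of $\mathrm{VI}(\Omega(x),F(\cdot,x))$. The closed loop is

$$y_k=\mathsf{GNE}(x_k),\qquad x_{k+1}=Ax_k+\bar By_k,\qquad x_0\in\mathcal X.\tag{3}$$

By an *equilibrium* we mean a stationary solution $(x^*,y^*)$ of (3). This is a co-evolutionary equilibrium in the sense of [1] whose strategy is a variational one.

### B. Technical preliminaries

**Standing Assumption II.1.**

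(i) $r(A)<1$. The sets $\mathcal X$ and $\mathcal Y$ are nonempty, closed and convex, and $\mathcal Y$ is bounded. Each $J_i$ is convex and $\mathcal C^1$ in $y_i$.

(ii) For every $x\in\mathcal X$ there is $y\in\mathcal Y$ with $Ax+\bar By\in\mathrm{int}\,\mathcal X$.

(iii) $G$ is Lipschitz on $\mathcal Y$, and for a given $M\succ0$ we have $\langle G(y)-G(y'),y-y'\rangle\ge\|y-y'\|_M^2$ on $\mathcal Y$. □

The constants $\eta$ and $\theta$ of [1] satisfy $M\succeq\eta I$ and $\theta\ge\|H\|$, where one may always take $M=\eta I$.

**Lemma II.2.** The loop (3) is well defined and stays in $\mathcal X$. A point $y\in\Omega(x)$ equals $\mathsf{GNE}(x)$ if and only if there is a *multiplier* $\nu\in N_{\mathcal X}(Ax+\bar By)$ such that

$$\langle F(y,x)+\bar B^\top\nu,\;y'-y\rangle\ge0\quad\text{for all }y'\in\mathcal Y.\tag{4}$$

Along each trajectory, the states and the multipliers are bounded. □

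## III. Closed-loop analysis of the networked system

### A. Preliminary discussion

The hypothesis of [1, Th. III.3] is that some $X\succ0$, $\lambda\ge0$ and $\rho<1$ satisfy

$$\|Ae+\bar Bv\|_X^2-\rho^2\|e\|_X^2\le\lambda\big(\|v\|^2-(\theta/\eta)^2\|e\|^2\big)\quad\text{for all }e,v.\tag{5}$$

**Example III.1.** Take one agent with $K=1$, $Q=I$, $f(y)=y^2/2$, $\mathcal Y=[0,4]$, and

$$A=\tfrac14\begin{bmatrix}1&1\\1&1\end{bmatrix},\quad B=\begin{bmatrix}1\\5\end{bmatrix},\quad \mathcal X=[0,8]\times[0,22],\quad \bar x=\begin{bmatrix}8\\22\end{bmatrix}.$$

The choice $y=1/4$ verifies the Slater condition at every $x\in\mathcal X$. Here $\eta=27$ and $\theta^2=9/2$, so $(\theta/\eta)^2=1/162$. Since $\|Ae+Bv\|^2\le\frac12\|e\|^2+52v^2$, inequality (5) holds with $X=I$, $\lambda=52$ and $\rho^2=5/6$.

At $x=(8,12)$ we have $\Omega(x)=[0,3]$ and $F=27y-88$, so $y=3$ and $x^+=(8,20)$. At $x=(8,20)$ we have $\Omega(x)=[0,1]$ and $F=27y-76$, so $y=1$ and $x^+=(8,12)$. The trajectory has period two. □

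The step of [1] that fails is Lemma II.4(ii), which bounds the Lipschitz constant of $\mathsf{GNE}$ by $\theta/\eta$. In the example that constant is at least $1/4$.

### B. Certificates

Define $W(e,v)=v^\top(Mv+He)$. We replace (5) by the condition

$$\begin{bmatrix}A^\top XA-\rho^2X&A^\top X\bar B-H^\top\\ \bar B^\top XA-H&\bar B^\top X\bar B-2M\end{bmatrix}\preceq0,\qquad X\succ0,\tag{6}$$

that is, $\|Ae+\bar Bv\|_X^2-\rho^2\|e\|_X^2\le2W(e,v)$. Let $\rho_{\mathrm L}$ be the infimum of the $\rho\ge0$ for which (6) is feasible. Taking $v=0$ shows that $\rho_{\mathrm L}\ge r(A)$.

**Lemma III.2.** If (5) holds, then (6) is feasible with the same $\rho$. Moreover, for each $\rho>\rho_{\mathrm L}$ there are $X\succ0$ and $\epsilon>0$ with

$$\tfrac12\|Ae+\bar Bv\|_X^2+\epsilon\|v\|^2-\tfrac{\rho^2}2\|e\|_X^2\le W(e,v)\quad\text{for all }e,v.\tag{7}$$

□

The second condition concerns the geometry of the constraints.

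**Definition III.3 (Modal constraints).** The set $\mathcal X$ is *modal* if each of its tangent normals is an eigenvector of $A^\top$. We then denote by $[-b,a]$ the smallest interval containing $0$ and the associated eigenvalues. □

The whole space is modal, with $a=b=0$. So is a product of convex bodies when $A$ acts as a scalar on each factor, as for storage units with individual leakage rates and capacities. So is any family of caps on modal coordinates of a network. The eigenvalues of unconstrained modes do not enter $a$ and $b$.

**Lemma III.4.** Let $\mathcal X$ be modal. Let $x\mapsto x^+$ and $\tilde x\mapsto\tilde x^+$ be two steps of (3), with strategies $y,\tilde y$ and multipliers $\nu,\tilde\nu$. Then

$$W(x-\tilde x,y-\tilde y)+\Pi+\tilde\Pi\le0,\tag{8}$$

where

$$\Pi=\langle\nu,x^+-\tilde x^+\rangle-a\langle\nu,x^+-\tilde x\rangle-b\langle\nu,x^+-x\rangle,$$

and $\tilde\Pi$ is obtained by exchanging the two steps. □

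For a modal set with $a+2b<1$, define

$$\rho_{\mathcal X}=\begin{cases}0,&\text{if $\mathcal X$ is a polyhedron and }b=0,\\[1mm] \sqrt{a+\dfrac{b(1-a)}{1-a-b}},&\text{otherwise.}\end{cases}\tag{9}$$

Note that $\rho_{\mathcal X}<1$, because $b<1-a-b$.

**Theorem III.5.** Let $\rho_{\mathrm L}<1$, and let $\mathcal X$ be modal with $a+2b<1$. Then (3) has exactly one equilibrium $(x^*,y^*)$. Every trajectory satisfies $x_k\in\mathcal X$, $y_k\in\Omega(x_k)$ and

$$\|x_k-x^*\|+\|y_k-y^*\|=O(\rho^k)\qquad\text{for every }\rho>\max\{\rho_{\mathrm L},\rho_{\mathcal X}\}.$$

The implied constant may depend on $\rho$, the game and $x_0$. □

### C. Discussion on the conditions in Theorem III.5

The state constraints may be active at the equilibrium, and the multipliers need not be unique. The proof uses no Lipschitz bound on $\mathsf{GNE}$. It compares each step with all earlier ones, using geometric weights of ratio $a$, and includes the multiplier terms of (8) in the Lyapunov function.

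For polyhedral modal constraints with nonnegative eigenvalues, the guaranteed rate is the same as without state constraints. Negative eigenvalues behave differently. For instance, $a=0.5$ and $b=0.2$ give $\rho_{\mathcal X}^2=5/6$.

Other constraints can be certified when the location of the equilibrium is known.

**Proposition III.6.** Let (6) hold with some $X$ and $\rho<1$, and let $(x^*,y^*)$ be the equilibrium obtained when $\mathcal X$ is replaced by $\mathbb R^n$. For every $x$ and every closed convex set $\Omega$ with $y^*\in\Omega\subseteq\mathcal Y$, the solution $y$ of $\mathrm{VI}(\Omega,F(\cdot,x))$ satisfies

$$\|Ax+\bar By-x^*\|_X\le\rho\|x-x^*\|_X .$$

In particular, if $A\mathcal X+\bar By^*\subseteq\mathcal X$, then (3) converges to $x^*$ at rate $\rho$, whether or not $\mathcal X$ is modal. □

## IV. On the necessity of the conditions

Like (5), our certificates depend only on the data $(A,\bar B,H,M,\mathcal X)$. They are also unchanged when the system is replicated, as in a market with $d$ products. We test them against all games with these data.

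Fix data for which Standing Assumption II.1 holds with some strategy set $\mathcal Y_0$. Let $\mathscr G_d$ be the class of games (1)–(2), with any number of agents, that satisfy this assumption and have the data

$$(I_d\otimes A,\ I_d\otimes\bar B,\ I_d\otimes H,\ I_d\otimes M,\ \mathcal X^d).$$

The *worst-case rate* $\rho^\star$ is the infimum of the $\rho\in(0,1)$ with the following property: every game in every $\mathscr G_d$ has exactly one equilibrium, and all its trajectories satisfy $\|x_k-x^*\|=O(\rho^k)$. If there is no such $\rho$, we set $\rho^\star=1$.

A *steady state* is a point $(I-A)^{-1}\bar By$ with $y\in\mathbb R^p$. A facet with normal $c$ is *regular* if its relative interior contains a steady state and $\bar B^\top$ is injective on $\mathrm{span}\{c,(I-A^\top)^{-1}c\}$. When $m\ge2$ and $K$ has full row rank, this injectivity holds for almost every $B$. We consider two settings:

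- **(R1)** $\bar B$ has full row rank.
- **(R2)** $\mathcal X$ is a polyhedron all of whose facets are regular. This includes $\mathcal X=\mathbb R^n$, with any $\bar B$.

**Theorem IV.1.** Assume (R1) or (R2). Then $\rho^\star<1$ if and only if

$$\rho_{\mathrm L}<1,\qquad\mathcal X\text{ is modal},\qquad a+2b<1.$$

If these conditions hold, and $\mathcal X$ is a polyhedron or $b>0$, then

$$\rho^\star=\max\{\rho_{\mathrm L},\rho_{\mathcal X}\}.$$

□

Violating the geometric conditions can produce sustained oscillations.

**Proposition IV.2.** The following hold, however small $H$ is relative to $M$.

(i) If $\mathcal X$ is a polyhedron with one regular facet whose normal is not an eigenvector of $A^\top$, then some game in $\mathscr G_1$ has a nonconstant periodic trajectory.

(ii) If (R1) or (R2) holds and $\mathcal X$ is modal with $a+2b>1$, then some game in some $\mathscr G_d$ has a nonconstant periodic trajectory. □

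For example, (ii) applies to $A=\mathrm{diag}(0.9,-0.06)$ and $\bar B=I$ with $\mathcal X$ a box. Part (i) shows that no smallness condition on $\theta/\eta$ can repair [1, Th. III.3]. Both results rest on the following construction, in which the matrices are understood to be replicated.

**Lemma IV.3.** Let $\mathcal T$ be a bounded set of triples $(x,y,\nu)$ with $x\in\mathcal X^d$, $Ax+\bar By\in\mathcal X^d$ and $\nu\in N_{\mathcal X^d}(Ax+\bar By)$. Suppose that, for some $\delta>0$, the difference of any two triples satisfies

$$-\langle\Delta\nu,\bar B\Delta y\rangle\ge\delta\big(\|\Delta x\|^2+\|\Delta y\|^2+\|\Delta\nu\|^2\big).\tag{10}$$

Then some game in $\mathscr G_d$ has $\mathsf{GNE}(x)=y$ for all $(x,y,\nu)\in\mathcal T$. □

**Remark IV.4.** Theorem IV.1 is a worst-case statement, and a particular game may converge although the conditions fail. The games we construct have scalar agents and, in general, nonquadratic $f_i$, with no uniform bound on the Lipschitz constant of $G$. The lower bounds involving $\rho_{\mathrm L}$ and $a+2b$ use $d\ge2$. □

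## V. Case study: Light-touch regulation

The light-touch policy of [1] seeks certified gains $K_i$ as close as possible to the identity. With a common tracking weight, (6) places no restriction on them.

**Corollary V.1.** Let $Q_i=Q$ for all $i$, and let $A^\top QA\preceq\alpha^2Q$ with $0\le\alpha<1$. Let $\mathrm{col}(\nabla_{y_i}f_i)$ be $\eta_0$-strongly monotone, $\eta_0>0$. Then, for every $K$, one can take $M=\eta_0I+\bar B^\top Q\bar B$, and (6) holds with $X=Q$ and $\rho=\alpha$. □

The follower matrix in the influencer model of [1, §V] is symmetric. If the firms share a weight $Q=qI$, the corollary therefore gives $\rho_{\mathrm L}=r(A)$ for all gains.

The improvement can be arbitrarily large. Take $N\ge2$ scalar agents with $A=\alpha\in(0,1)$, $B=Q_i=1$, $K_i=\omega$ and $f_i=y_i^2/2$, so that $\eta=1$.

- Testing (5) with $v=He$ shows that it requires $N\omega^2\alpha<1-\alpha$.
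- Testing (6) with $v=-He$ shows that the scalar modulus $M=I$ requires $N\omega^2\alpha<1+\alpha$.

Both force $\omega=O(N^{-1/2})$, whereas Corollary V.1 admits every $\omega$.

Supply limits need separate attention, since a box is generally not modal for a network. Suppose that $A$ and $B$ are entrywise nonnegative with $A\mathbf 1+B\mathbf 1\le\mathbf 1$, and that $\mathcal X=[0,h]^n$. Then the inclusion in Proposition III.6 holds whenever $Ky^*\in[0,h]^m$. In the setting of Corollary V.1, such a market converges without intervention if the influencers' equilibrium states lie in the range allowed to their followers.

## VI. Conclusion

Convergence of the co-evolution is guaranteed by one LMI together with modal state constraints satisfying $a+2b<1$. Under (R1) or (R2) these conditions are exact in the worst case over games and copies, and so is the rate for polyhedra. We have not classified underactuated systems outside (R2), such as single-input systems with non-modal constraints. For nonpolyhedral modal sets with $b=0$, under (R1) and $\rho_{\mathrm L}<1$, we only obtain $\rho_{\mathrm L}\le\rho^\star\le\max\{\rho_{\mathrm L},\sqrt a\}$.

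## Appendix

### Proof of Lemma II.2

The set $\Omega(x)$ is nonempty, compact and convex, and $F(\cdot,x)$ is continuous and strongly monotone. Hence the VI has a unique solution [16, Th. 2.3.3], and $x^+\in\mathcal X$ by (2). The Slater condition and the subdifferential sum and chain rules [15, Ths. 23.8, 23.9] give

$$N_{\Omega(x)}(y)=N_{\mathcal Y}(y)+\bar B^\top N_{\mathcal X}(Ax+\bar By),$$

which yields (4).

A trajectory is bounded because $r(A)<1$ and $\mathcal Y$ is bounded. By compactness of its closure there is $\delta>0$ such that, for each $k$, the ball of radius $\delta$ about some $Ax_k+\bar B\hat y_k$, $\hat y_k\in\mathcal Y$, lies in $\mathcal X$. Any multiplier $\nu$ of step $k$ then satisfies

$$\delta\|\nu\|\le\langle\nu,\bar B(y_k-\hat y_k)\rangle\le\langle F(y_k,x_k),\hat y_k-y_k\rangle,$$

and the right-hand side is bounded. ∎

### Proof of Lemma III.2

If $\lambda>0$, rescale $X$ so that $\lambda=\eta$. The first claim then follows from

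$$2W(e,v)\ge2\eta\|v\|^2-2\theta\|v\|\|e\|\ge\eta\big(\|v\|^2-(\theta/\eta)^2\|e\|^2\big).$$

If $\lambda=0$, then (5) forces $\bar B=0$, hence $H=0$, and (6) is immediate.

For the second claim, let $X_0$ satisfy (6) at some $\rho_0<\rho$, and put $X=(1-s)X_0$ with $s\in(0,1)$. Then

$$W(e,v)-\tfrac12\|Ae+\bar Bv\|_X^2+\tfrac{\rho^2}2\|e\|_X^2\ge sW(e,v)+\tfrac12(1-s)(\rho^2-\rho_0^2)\|e\|_{X_0}^2 .$$

Since $M\succ0$, the right-hand side is positive definite in $(e,v)$ for small $s$. ∎

### Proof of Lemma III.4

Group the tangent half-spaces by eigenvalue, so that $\mathcal X=\bigcap_\lambda\mathcal X_\lambda$ is a finite intersection. Since $\mathcal X$ has nonempty interior, $\nu=\sum_\lambda\nu_\lambda$ with $\nu_\lambda\in N_{\mathcal X_\lambda}(x^+)$ [15, Cor. 23.8.1]. The set $\mathcal X_\lambda$ is invariant under translations orthogonal to $\ker(A^\top-\lambda I)$, so $A^\top\nu_\lambda=\lambda\nu_\lambda$. For $z\in\mathcal X$, each $\langle\nu_\lambda,x^+-z\rangle$ is nonnegative. Hence

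$$-b\langle\nu,x^+-z\rangle\le\langle\nu,A(x^+-z)\rangle\le a\langle\nu,x^+-z\rangle .$$

Together with the identity

$$\bar B(y-\tilde y)=(x^+-\tilde x^+)-A(x^+-\tilde x)+A(x^+-x),$$

this gives $\langle\nu,\bar B(y-\tilde y)\rangle\ge\Pi$. Likewise $\langle\tilde\nu,\bar B(\tilde y-y)\rangle\ge\tilde\Pi$. Finally, adding (4) for the two steps and using strong monotonicity gives

$$W(x-\tilde x,y-\tilde y)+\langle\nu-\tilde\nu,\bar B(y-\tilde y)\rangle\le0.\qquad∎$$

### Proof of Theorem III.5

Feasibility is part of Lemma II.2. Put

$$\gamma=1-\frac b{1-a}>0,\qquad\chi=a+\frac b\gamma=a+\frac{b(1-a)}{1-a-b}<1 .$$

Fix $\rho\in(\max\{\rho_{\mathrm L},\sqrt\chi\},1)$, and take $X$ and $\epsilon$ from (7).

*Step 1: comparing two times.* Let $\nu_k\in N_{\mathcal X}(x_k)$, $k\ge1$, be a multiplier of the step $x_{k-1}\mapsto x_k$, and set $y_{-1}=y_0$. Define

$$D_{k,j}=\tfrac12\|x_k-x_j\|_X^2+\epsilon\|y_{k-1}-y_{j-1}\|^2,\qquad P_{k,j}=\langle\nu_k,x_k-x_j\rangle,\qquad h_k=P_{k,k-1}.$$

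These quantities are nonnegative and bounded, and $P_{k,k}=0$. For $k>j\ge1$, inequalities (7) and (8) give

$$D_{k,j}+P_{k,j}+P_{j,k}\le\rho^2D_{k-1,j-1}+a(P_{k,j-1}+P_{j,k-1})+b(h_k+h_j).\tag{11}$$

*Step 2: a Lyapunov function with memory.* Set

$$E_k=\sum_{j=0}^{k-1}a^{k-1-j}D_{k,j},\qquad U_k=\sum_{j=1}^{k-1}a^{k-1-j}P_{j,k},\qquad S_k=\sum_{j=1}^{k}a^{k-j}h_j .$$

For $k\ge2$, multiply (11) by $a^{k-1-j}$ and sum over $1\le j\le k-1$. The terms combine as follows:

$$\begin{aligned}
\textstyle\sum_j a^{k-1-j}(D_{k,j}-\rho^2D_{k-1,j-1})&=E_k-\rho^2E_{k-1}-a^{k-1}D_{k,0},\\
\textstyle\sum_j a^{k-1-j}(P_{k,j}-aP_{k,j-1})&=h_k-a^{k-1}P_{k,0},\\
\textstyle\sum_j a^{k-1-j}(P_{j,k}-aP_{j,k-1})&=U_k-a^2U_{k-1},\\
\textstyle b\sum_j a^{k-1-j}(h_k+h_j)&\le(1-\gamma)h_k+bS_{k-1}.
\end{aligned}$$

Since $h_k=S_k-aS_{k-1}$, the function $V_k=E_k+U_k+\gamma S_k$ satisfies, for some constant $C$,

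$$V_k\le\rho^2E_{k-1}+a^2U_{k-1}+\chi\gamma S_{k-1}+Ca^{k-1}\le\rho^2V_{k-1}+Ca^{k-1}.$$

As $a\le\chi<\rho^2$, it follows that $D_{k,k-1}\le V_k=O(\rho^{2k})$.

The increments of $(x_k,y_k)$ are thus $O(\rho^k)$, and the sequence converges at that rate to some $(x^*,y^*)$. The multipliers are bounded and $N_{\mathcal X}$ has closed graph. Passing to the limit in (4) shows that $(x^*,y^*)$ is an equilibrium, and that every limit point of $(\nu_k)$ is a multiplier for it.

*Step 3: uniqueness.* For two equilibria, $\Pi=(1-a)\langle\nu,x-\tilde x\rangle\ge0$, and likewise $\tilde\Pi\ge0$. Then (7) and (8) give

$$\tfrac12(1-\rho^2)\|x-\tilde x\|_X^2+\epsilon\|y-\tilde y\|^2\le0 .$$

*Step 4: polyhedra with $b=0$.* The cone $N_{\mathcal X}(x_k)$ takes finitely many values. Each value taken infinitely often contains a limit point of $(\nu_k)$. Hence, for every large $k$, the equilibrium has a multiplier $\nu^*$, depending on $k$, that also belongs to $N_{\mathcal X}(x_k)$. This implies $\langle\nu^*,x^*-x_k\rangle=0$.

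Apply (8) to the step $x_k\mapsto x_{k+1}$ and to the equilibrium with this multiplier. We obtain

$$\Pi=(1-a)\langle\nu_{k+1},x_{k+1}-x^*\rangle\ge0,\qquad\tilde\Pi=\langle\nu^*,x^*-x_{k+1}\rangle\ge0,$$

so $W(x_k-x^*,y_k-y^*)\le0$. Now use (7) with any $\rho>\rho_{\mathrm L}$ and its associated $X,\epsilon$. For all large $k$,

$$\|x_{k+1}-x^*\|_X^2+2\epsilon\|y_k-y^*\|^2\le\rho^2\|x_k-x^*\|_X^2.\qquad∎$$

### Proof of Proposition III.6

The equilibrium exists by Theorem III.5. Since $y^*\in\Omega$ and $y\in\mathcal Y$, we have $\langle F(y,x),y^*-y\rangle\ge0$ and $\langle F(y^*,x^*),y-y^*\rangle\ge0$. Adding these gives $W(x-x^*,y-y^*)\le0$, and (6) applies. The stated inclusion means that $y^*\in\Omega(x)$ for all $x\in\mathcal X$. ∎

### Proof of Lemma IV.3

We first note that every Lipschitz map $G$ on $\mathbb R^{dp}$ with monotonicity modulus $I_d\otimes M$ arises from a game in $\mathscr G_d$. Take for $\mathcal Y$ any box containing $\mathcal Y_0^d$. Suppose that coordinate $h$ belongs to a copy of agent $i$. Assign it to a scalar agent whose gain is column $h$ of $I_d\otimes K$, with weight $Q^h=I_d\otimes Q_i$, any set point $\bar x_h\in\mathcal X^d$, and

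$$f_h(y)=\int_0^{y_h}G_h(s,y_{-h})\,ds-\tfrac12\|\bar By-\bar x_h\|_{Q^h}^2 .$$

Then $\partial J_h/\partial y_h=G_h(y)+(Hx)_h$, which is continuous and increasing in $y_h$.

It remains to construct $G$. To each triple associate $w=-(My+Hx+\kappa\bar B^\top\nu)$. Write $\Sigma$ for the sum of squares in (10). For $\kappa$ large,

$$\langle\Delta w,\Delta y\rangle=-W(\Delta x,\Delta y)-\kappa\langle\Delta\nu,\bar B\Delta y\rangle\ge\Sigma\ge\mu\|\Delta w\|^2$$

with some $\mu>0$ independent of the triples. Hence $\|\Delta y-2\mu\Delta w\|\le\|\Delta y\|$, and $y\mapsto y-2\mu w$ is a well-defined nonexpansive map.

Following Minty [17], we extend it to a nonexpansive map $\Phi$ on $\mathbb R^{dp}$ by Kirszbraun's theorem. The map

$$G(y)=My+\frac{y-\Phi(y)}{2\mu}$$

is Lipschitz and has modulus $M$. On $\mathcal T$ it gives $F(y,x)+\bar B^\top(\kappa\nu)=0$. If the box $\mathcal Y$ contains all the strategies in $\mathcal T$, then (4) holds with multiplier $\kappa\nu$. ∎

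### Proof of Theorem IV.1 and Proposition IV.2

Replication preserves (6), modality, polyhedrality, $a$ and $b$. Theorem III.5 therefore gives sufficiency and the upper bound on $\rho^\star$. We prove the lower bounds. Below, $y^\circ$ and $y^c$ denote strategies that sustain the steady states $x^\circ$ and $x^c$.

*Step 1: $\rho^\star\ge\min\{1,\rho_{\mathrm L}\}$.* There is a steady state $x^\circ\in\mathrm{int}\,\mathcal X$. This is clear under (R1), or if $\mathcal X=\mathbb R^n$. Otherwise, move a steady state on a regular facet inward, which is possible because $c^\top(I-A)^{-1}\bar B\ne0$.

Identify two copies of $\mathbb R^p$ with $\mathbb C^p$, and similarly for the state, placing $(x^\circ,y^\circ)$ in both copies. For complex $\Delta$ with $\Delta+\Delta^*\succeq0$, the map

$$G(y)=(M+\Delta)(y-y^\circ)-Hx^\circ$$

defines a game in $\mathscr G_2$, by the first paragraph of the previous proof. Choose the box $\mathcal Y$ with $y^\circ$ in its interior. Near $x^\circ$ the loop is then linear, with matrix $A_\Delta=A-\bar B(M+\Delta)^{-1}H$. An eigenvalue $z$ of $A_\Delta$ with $|z|<1$ produces a trajectory with $\|x_k-x^\circ\|$ proportional to $|z|^k$, so $\rho^\star\ge|z|$. Taking $\Delta=sI$ with $s\to\infty$ gives $\rho^\star\ge r(A)$.

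Now let $r(A)<\sigma<\min\{1,\rho_{\mathrm L}\}$. By the Kalman–Yakubovich–Popov lemma [18], if the Hermitian part of $M+H(zI-A)^{-1}\bar B$ is positive definite for all $|z|=\sigma$, then the matrix in (6) is negative definite at $\rho=\sigma$ for some symmetric $X$. Its first block and $r(A)<\sigma$ would force $X\succ0$, contradicting $\sigma<\rho_{\mathrm L}$.

Hence there are $|z|=\sigma$ and a unit vector $v\in\mathbb C^p$ such that

$$e=(zI-A)^{-1}\bar Bv,\qquad w=-(Mv+He)$$

satisfy $\mathrm{Re}\,v^*w\ge0$. Here $e\ne0$, since $M\succ0$. The matrix $\Delta=wv^*-vw^*+(w^*v)vv^*$ satisfies $\Delta v=w$ and $\Delta+\Delta^*=2\,\mathrm{Re}(v^*w)\,vv^*\succeq0$. Thus $(M+\Delta)v=-He$ and $A_\Delta e=ze$, which gives $\rho^\star\ge\sigma$.

*Step 2: non-modal sets have $\rho^\star=1$.* Let $c$ be a tangent normal that is not an eigenvector of $A^\top$.

Under (R1), let $c$ span the normal cone at $x$. Then $(I-A^\top)c\notin N_{\mathcal X}(x)$, so some $x'\in\mathcal X$ has $\langle c,(I-A)(x-x')\rangle<0$. Choose $y$ and $y'$ sustaining $x$ and $x'$. The triples $(x,y,c)$ and $(x',y',0)$ satisfy (10), and Lemma IV.3 gives a game with two equilibria.

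Suppose instead that $c$ is the normal of a regular facet, with steady state $x^c$ in its relative interior. By regularity, the rows $c^\top\bar B$ and $c^\top(zI-A)^{-1}\bar B$ are linearly independent at $z=1$. They remain so at $z=\exp(2\pi\mathrm i/L)$ for a large integer $L$.

Choose $\phi$ so that the numbers $t_k=\cos(\phi+2\pi k/L)$, $0\le k<L$, are distinct. Choose $v\in\mathbb C^p$ so that $c^\top\bar Bv=\exp(\mathrm i\phi)$ and $e=(zI-A)^{-1}\bar Bv$ satisfies $c^\top e=0$. For small $\varepsilon>0$, set

$$x_k=x^c+\varepsilon\,\mathrm{Re}(z^ke),\qquad y_k=y^c+\varepsilon\,\mathrm{Re}(z^kv),\qquad\nu_{k+1}=(1-t_k)c .$$

This is a periodic solution of the dynamics in (1) that stays on the facet, and

$$-\langle\nu_{k+1}-\nu_{j+1},\bar B(y_k-y_j)\rangle=\varepsilon(t_k-t_j)^2 .$$

There are finitely many triples $(x_k,y_k,\nu_{k+1})$, so (10) holds. Lemma IV.3 proves Proposition IV.2(i), which also settles this step under (R2).

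*Step 3: the slack sequences.* Let $\mathcal X$ be modal with $b>0$. Fix $\sigma\in(r(A),1]$, put $\psi_j=\sigma^j+\sigma^{-j}$, and suppose that

$$b\sum_{j\ge1}(a/\sigma)^{j-1}\psi_j>\sigma .\tag{12}$$

The series diverges if $\sigma^2\le a$. Otherwise (12) reads

$$\frac b{1-a}+\frac b{\sigma^2-a}>1 .$$

Thus (12) holds in each of the following cases:

- $a+2b<1$ and $\sigma<\rho_{\mathcal X}$;
- $a+2b\ge1$ and $\sigma<1$;
- $a+2b>1$ and $\sigma=1$.

Since $\rho^\star\ge r(A)$, it remains to construct a trajectory that converges exactly at rate $\sigma$ if $\sigma<1$, and is periodic and nonconstant if $\sigma=1$.

Choose $J\ge1$ and $\beta\in(0,b)$ with $\beta\sum_{j=1}^J(a/\sigma)^{j-1}\psi_j\ge\sigma$, and set $L=2J+1$. Let $c^1$ and $c^2$ be tangent normals with eigenvalues $\lambda_1=-b$ and $\lambda_2=a$. If $a=0$, take $J=1$ and omit everything indexed by $2$.

Define nonnegative $L$-periodic sequences $s^1,s^2$ on $\{-J,\dots,J\}$ by

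$$s^1_{-1}=\sigma,\qquad s^2_{-j}=\beta\sum_{l=j}^J(a/\sigma)^{l-j}\psi_l\quad(2\le j\le J),$$

with all other entries zero. Put $t^q_i=s^q_i-(\lambda_q/\sigma)s^q_{i-1}$ for $q=1,2$, and $t=t^1+t^2$. Direct substitution gives

$$t_0=b,\qquad t_j=0\ \ (1\le j\le J),\qquad t_{-j}=\beta\psi_j\ \ (2\le j\le J),$$

$$t_{-1}=\sigma-\beta\sum_{l=2}^J(a/\sigma)^{l-1}\psi_l\le\beta\psi_1 .$$

Since $t$ is periodic and $\psi_j$ is nondecreasing,

$$t_j+t_{-j}\le\beta\psi_j\quad\text{for every $j\ge1$ not divisible by }L.\tag{13}$$

*Step 4: lifting the slacks to states.* For each $q$ we need a steady state $x^{c^q}$ at which $c^q$ is normal, and $L$-periodic sequences $e^q,v^q$. Dropping the index $q$, we require

$$e_i=(A/\sigma)e_{i-1}+\bar Bv_i,\qquad c^\top e_i=s_i,\qquad c^\top\bar Bv_i=t_i,$$

and $x^c-\varepsilon e_i\in\mathcal X$ for all small $\varepsilon\ge0$.

Under (R1), take any boundary point $x^c$ with normal $c$, and set

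$$e_i=s_i\,\frac{x^c-x^\circ}{c^\top(x^c-x^\circ)}.$$

Solve the first equation for $v_i$. The third equation follows from $c^\top A=\lambda c^\top$.

Under (R2), take a steady state $x^c$ in the relative interior of the facet, and choose $\xi$ with $c^\top\bar B\xi=1$. Set

$$v_i=t_i\xi,\qquad e_i=\sum_{l\ge0}(A/\sigma)^l\bar Bv_{i-l}.$$

The series converges because $\sigma>r(A)$, and $c^\top e_i=\sum_{l\ge0}(\lambda/\sigma)^lt_{i-l}$ telescopes to $s_i\ge0$. Only this facet is active at $x^c$, so the inclusion holds.

*Step 5: the trajectory.* Use one copy of the system for each pair $(q,l)$ with $l\in\mathbb Z/L\mathbb Z$. In that copy, for small $\varepsilon>0$, set

$$x_k=x^{c^q}-\varepsilon\sigma^ke^q_{k-l},\qquad y_{k-1}=y^{c^q}-\varepsilon\sigma^kv^q_{k-l},\qquad\nu_k=\begin{cases}\sigma^kc^q,&k\equiv l\pmod L,\\0,&\text{otherwise.}\end{cases}$$

This solves the dynamics in (1) and stays in $\mathcal X$. Moreover $\nu_k\in N_{\mathcal X}(x_k)$, because $s^q_0=0$. Stacking the copies, we obtain for $k,j\ge1$

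$$-\langle\nu_k-\nu_{k+j},\bar B(y_{k-1}-y_{k+j-1})\rangle=\varepsilon\sigma^{2k+j}\big(b\psi_j-t_j-t_{-j}\big).$$

If $L$ does not divide $j$, this is at least $\varepsilon(b-\beta)\sigma^{2k}$ by (13). If $L$ divides $j$, it equals $\varepsilon b\sigma^{2k}(1-\sigma^j)^2$. For $\sigma<1$ the latter is at least $\varepsilon b(1-\sigma)^2\sigma^{2k}$, and for $\sigma=1$ the two triples coincide.

The squared distance between the two triples is $O(\sigma^{2k})$, uniformly in $j$. Hence the triples $(x_{k-1},y_{k-1},\nu_k)$ satisfy (10), and by Lemma IV.3 they form a trajectory of a game in some $\mathscr G_d$.

At time $k$, the constraint with normal $c^1$ has slack $\varepsilon\sigma^{k+1}$ in copy $(1,k+1)$ and slack zero in copy $(1,k)$. For $\sigma<1$ the trajectory therefore converges exactly at rate $\sigma$, so $\rho^\star\ge\sigma$. For $\sigma=1$ it is periodic and nonconstant. Together with Steps 1 and 2, this proves Theorem IV.1 and Proposition IV.2(ii). ∎

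### Proof of Corollary V.1

Up to a constant, $G(y)=\mathrm{col}(\nabla_{y_i}f_i(y))+\bar B^\top Q\bar By$, which gives the stated modulus. Since $H=\bar B^\top QA$,

$$\|Ae+\bar Bv\|_Q^2=\|Ae\|_Q^2+2v^\top He+\|\bar Bv\|_Q^2\le\alpha^2\|e\|_Q^2+2W(e,v).\qquad∎$$
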